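\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bk}{\mathbf{k}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{On the necessity of network sparsity for deep neural network regression estimates}}

\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
Fully connected ReLU networks are known to attain, in hierarchical composition models, the rates of convergence that were first proved for sparse networks. We ask whether sparsity is ever necessary if no such structure is assumed. For networks with bounded weights it can be dispensed with. A single fully connected estimate, of constant width and with all weights equal to $\pm1/4$, satisfies the standard oracle inequality for sparse networks up to a logarithmic factor. We also determine its rate for every individual regression function. For designs with bounded density it attains the rate $n^{-2/(2+\gamma)}$ if and only if Boolean circuits of size $\epsilon^{-\gamma}$ approximate the regression function to accuracy $\epsilon$, both up to logarithmic factors. Without a bound on the weights, sparsity is necessary. Already in dimension three there is a sparse topology whose least squares estimate has error $n^{-1/3}$, up to a logarithmic factor, for all functions it represents and all designs. On the same distributions, least squares over any fully connected architecture with at least eleven neurons per layer has worst case error bounded away from zero. The proofs use a nearly linear equivalence between narrow networks and circuits, and a direct sum theorem for fully connected networks.

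\section{Introduction}
Much of the statistical theory of deep learning concerns networks in which most weights are required to vanish. Kohler and Langer \cite{KL21} asked whether good rates of convergence depend on this requirement, and showed for one important class of regression functions that they do not. In this paper we study their question for arbitrary regression functions.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with values in $[0,1]^d\times\R$, and let $m(x)=\E\{Y\mid X=x\}$. An estimate $m_n$ computed from the sample is judged by the expectation of its $L_2$-error
\[
\|m_n-m\|^2=\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).
\]
In all statistical results the dimension $d$ is fixed. (If $d$ grows with $n$, a dense first layer is an obvious handicap.)

\subsection{Neural networks}
Let $\sigma(x)=\max\{x,0\}$ act componentwise. Given a width vector $\bk=(k_1,\dots,k_L)$, set $k_0=d$ and $k_{L+1}=1$. A network with architecture $\bk$ is a function
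\begin{equation}\label{net}
f(x)=C_{L+1}z_L,\qquad z_0=(x,1),\qquad z_\ell=\bigl(\sigma(C_\ell z_{\ell-1}),1\bigr)\quad(1\le\ell\le L),
\end{equation}
where $C_\ell$ is a real $k_\ell\times(k_{\ell-1}+1)$ matrix. We call all entries of these matrices weights, including the biases in their last columns.

The \emph{fully connected} class $\F(\bk)$ consists of all functions \eqref{net}. We write $\F(L,r)$ if $k_1=\dots=k_L=r$, and $\F_\W(L,r)$ if moreover every weight belongs to a set $\W$. A \emph{sparse topology} is a subclass of some $\F(\bk)$ in which a prescribed set of weights is zero and all others are arbitrary. A \emph{least squares estimate} over a class minimizes $\frac1n\sum_i|f(X_i)-Y_i|^2$ in that class. As in \cite{KL21} we assume that minimizers exist. Minimizing up to an additive term $1/n$ would not affect our results.

\subsection{Curse of dimensionality and network sparsity}
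For $p$-smooth regression functions the minimax rate is $n^{-2p/(2p+d)}$ \cite{Sto82}, which is slow for large $d$. Sparse networks avoid this curse of dimensionality under composition assumptions \cite{BK19,Sch20}. They also adapt to Besov smoothness \cite{Suz19}, piecewise smoothness \cite{IF19} and spectral Barron smoothness \cite{MY26}. The usual argument has two steps. One approximates $m$ by a network $g$ with $L_g$ hidden layers and $s$ nonzero weights bounded by $B$. Then one applies an oracle inequality which, up to logarithmic factors, bounds the error by
\begin{equation}\label{standard}
\|g-m\|^2+\frac{s\cdot L_g\cdot\log(nB)}{n}.
\end{equation}

In \cite{KL21}, $m$ is a composition of $p$-smooth functions of $K$ variables with $(p,K)\in\mathcal P$, a so-called hierarchical composition model. Least squares over $\F(L,r)$ is shown to attain the rate $\max_{(p,K)\in\mathcal P}n^{-2p/(2p+K)}$ up to a logarithmic factor, either with logarithmic depth or with constant width. Related approximation results are given in \cite{YZ20,LSYZ21,Sie23}. Recent work covers anisotropic and mixed smoothness \cite{YF26} and designs of low intrinsic dimension \cite{NL26}, and removes the logarithmic factor for H\"older classes \cite{Nag26}.

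Each of these results uses a construction tailored to its function class. The obvious general argument fails, since filling in the missing connections of a sparse network can replace $s$ by $s^2$ in \eqref{standard}. The closest general result is that of Vardi, Yehudai and Shamir \cite{VYS22}. They approximate a network of width $k$ and depth $L_g$ by one of width $O(d)$. Up to logarithmic factors the new depth is $k^2L_g^2$ with exponentially large weights, and $k^3L_g^3$ with bounded weights. For a sparse network of width about $s$ the loss is again at least quadratic.

That efficient computability leads to efficient approximation by networks is a familiar idea, see \cite{SS95,PF24,KBK26}. The networks in \cite{KBK26} inherit the wiring of the given circuit. The role of the number of bits, as opposed to the number of weights, is discussed in \cite{MX26}.

\subsection{Main results in this article}
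Our first result is that \eqref{standard} holds, for all sparse networks $g$ at once and up to a factor $(\log n)^4$, for one fully connected estimate. It has the constant width architecture of \cite{KL21}, but its weights come from a finite set, which need not contain zero. For this estimate we also obtain a condition on $m$ which is \emph{necessary and sufficient} for a given rate of convergence, namely a bound on the circuit complexity of $m$. For the exponents to match, networks and circuits have to simulate each other with nearly linear overhead. The direct simulations are quadratic in both directions.

Our second result is that in the setting of \cite{KL21} itself, with unrestricted weights and arbitrary design, sparsity is in general necessary. We construct a sparse topology whose VC dimension is about $t^2$, such that a fully connected architecture which approximates its functions for all designs has VC dimension at least about $t^3$. The depth is arbitrary and the layers may have different widths. Counting parameters, as in \cite{Son97}, cannot give such a gap. We use instead that the gradient of a network with respect to each weight matrix has rank one.

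\subsection{Notation}
We set $T_\beta u=\max\{-\beta,\min\{u,\beta\}\}$, and $\|\cdot\|_\infty$ is the maximum norm of a vector. Unless stated otherwise, the constants $c_i$ and those in $O(\cdot)$ may depend on the fixed quantities $d,r,\W,\beta,\tau,\kappa$ introduced below.

Following \cite{SS95}, we store bits $b_1,\dots,b_N$ in the number $z=\sum_{i=1}^Nb_i4^{1-i}$, called a \emph{stack} with top entry $b_1$. Since $z\le1/3$ if $b_1=0$ and $z\ge1$ if $b_1=1$, we have
\begin{equation}\label{pop}
b_1=\sigma(2z-1)-\sigma(2z-2).
\end{equation}
Removing the top entry gives the stack $4(z-b_1)$. Putting a bit $b$ on top gives $b+z/4$.

\subsection{Outline}
Section \ref{se2} states the main results. Section \ref{se3} compares narrow networks with Boolean circuits, and Section \ref{se4} contains the lower bound for fully connected networks. The main results are proved in Sections \ref{se5} and \ref{se6}. The constructions needed for Section \ref{se3} are in the Appendix.

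\section{Main results}\label{se2}
A \emph{circuit} is a directed acyclic graph of input nodes and gates, where each gate computes a Boolean function of at most two earlier nodes. Its \emph{size} is its number of nodes.

\begin{definition}\label{de1}
A function $\phi:[0,1)^d\to\R$ is computed by a circuit if, for some $P\in\N$, the inputs are the first $P$ binary digits of each coordinate of $x$, and there are distinct gates $b_{-P},\dots,b_P$ with
\[
\phi(x)=\sum_{i=-P}^{P-1}b_i2^i-b_P2^P.
\]
The circuit complexity $S(\epsilon)$ of $m$ is the smallest size of a circuit computing some $\phi$ with $\|\phi-m\|\le\epsilon$.
\end{definition}

We assume that for some $\beta,\tau>0$
\begin{equation}\label{noise}
|m|\le\beta\quad\text{and}\quad\E\bigl\{e^{\lambda(Y-m(X))}\mid X\bigr\}\le e^{\tau^2\lambda^2/2}\quad(\lambda\in\R).
\end{equation}
Fix a finite set $\W\subset\mathbb Q$ containing $1/4$ and $-1/4$. Fix an even width $r\ge c_1d$, where $c_1$ is a sufficiently large absolute constant, and a number
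\[
\kappa\ge(8\tau^2+4\beta^2)\,c_2,\qquad\text{where } c_2=(r+1)^2\log|\W|+1.
\]
Let $(\hat L,\tilde m_n)$ minimize
\begin{equation}\label{est}
\frac1n\sum_{i=1}^n|T_\beta f(X_i)-Y_i|^2+\frac{\kappa L}{n}\qquad\text{over }L\in\N,\ f\in\F_\W(L,r),
\end{equation}
and set $m_n=T_\beta\tilde m_n$. Thus the depth is the only quantity which is penalized.

\begin{theorem}\label{th1}
Assume \eqref{noise} and let $m_n$ be defined by \eqref{est}.

\noindent\textbf{a)} Let $\mathbf P_X$ be arbitrary and $n\ge2$. For every network $g$ with $L_g$ hidden layers of any widths and with at most $s\ge1$ nonzero weights, all bounded in absolute value by $B\ge2$,
\[
\E\|m_n-m\|^2\le8\,\|T_\beta g-m\|^2+c_3\cdot(\log n)^4\cdot\frac{s\cdot L_g\cdot\log(nB)}{n}.
\]
\textbf{b)} Let $X$ have a bounded density and let $\gamma>0$. The following are equivalent.
\begin{itemize}
\item[(i)] There is $c>0$ such that $\E\|m_n-m\|^2\le c\,(\log n)^c\,n^{-2/(2+\gamma)}$ for all $n\ge3$.
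\item[(ii)] There is $c>0$ such that $S(\epsilon)\le c\,(\log(1/\epsilon))^c\,\epsilon^{-\gamma}$ for all $0<\epsilon\le1/3$.
\end{itemize}
\end{theorem}

\begin{remark}
By part a), every rate derived from \eqref{standard} is attained by $m_n$ up to a logarithmic factor, without knowledge of the function class. For $\W=\{-1/4,1/4\}$ no weight of the estimate is zero. One may also take the numbers of a fixed binary floating point format. The neurons are evaluated exactly, and we make no claim about the cost of solving \eqref{est}.
\end{remark}

\begin{remark}
A hierarchical composition model satisfies (ii) with $\gamma=\max_{(p,K)\in\mathcal P}K/p$, as one sees by tabulating Taylor coefficients of its components. Part b) identifies all regression functions on which $m_n$ has this rate. Since the $p$-smooth functions satisfy (ii) with $\gamma=d/p$, no estimate has a better exponent uniformly under (ii), by \cite{Sto82}.
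\end{remark}

The bound on the weights enters part a) only through $\log B$. Our second theorem shows that the answer changes if there is no bound at all.

\begin{theorem}\label{th2}
Let $d\ge3$. For every sufficiently large $n$ there is a sparse topology $\mathcal S_n$ with the following properties. Let $\mathcal Q_n$ be the set of all distributions on $[0,1]^d\times[-1,1]$ whose regression function belongs to $\mathcal S_n$.

\noindent\textbf{a)} Every least squares estimate $\tilde m_n$ over $\mathcal S_n$ satisfies
\[
\sup_{\mathcal Q_n}\E\|T_1\tilde m_n-m\|^2\le c_4\cdot(\log n)^7\cdot n^{-1/3}.
\]
\textbf{b)} Let $L\in\N$ and $k_1,\dots,k_L\ge11$ be arbitrary. Every least squares estimate $\tilde m_n$ over $\F(\bk)$ satisfies
\[
\sup_{\mathcal Q_n}\E\|T_1\tilde m_n-m\|^2\ge\frac1{100}.
\]
\end{theorem}

\begin{remark}
The architecture in part b) may depend on $n$, so both estimates of \cite{KL21} are covered. The proof is the same for any truncation level larger than one. It also gives a single distribution in $\mathcal Q_n$ on which all architectures in part b) with VC dimension below $9n$ have approximation error at least $1/4$. Hence a data-dependent choice among these does not help.
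\end{remark}

\begin{remark}
The distributions used in part b) have discrete designs, and their regression functions may be extremely steep. We do not know whether the exponent $1/3$ is the largest possible. We also leave open whether Theorem \ref{th1} a) has an analogue for fully connected networks of logarithmic depth.
\end{remark}

\section{Equivalence of narrow fully connected networks and Boolean circuits}\label{se3}
The next theorem shows that the depth of a network in $\F_\W(L,r)$ and the size of a circuit are the same measure of complexity, up to logarithmic factors.

\begin{theorem}\label{th3}
Let $\W$ and $r$ be as in Section \ref{se2} and let $q\in\N$.

\noindent\textbf{a)} If $\phi$ is computed by a circuit of size $S$, there is $f\in\F_\W(L,r)$ with $L\le c_5\,(S(\log S)^2+q)$ which equals $\phi$ on $[0,1)^d$ outside a set of Lebesgue measure at most $d\,2^{-q}$.

\noindent\textbf{b)} Let $g$ be as in Theorem \ref{th1} a) and set $N=s\,(L_g\log(sB)+q)$. There is $f\in\F_\W(L,r)$ with $L\le c_6\,N(\log N)^4$ and $|f-g|\le2^{-q}$ on $[0,1]^d$.

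\noindent\textbf{c)} For every $f\in\F_\W(L,r)$ there is a circuit of size at most $c_7\,(L+q)(\log(L+q))^{c_8}$ computing a function $\phi$ with $|\phi-f|\le2^{-q}$ on $[0,1)^d$. The same holds for $T_\beta f$.
\end{theorem}

\begin{remark}
For a network of width $k$, part b) gives depth $k^2L_g^2$ up to logarithmic factors, in the supremum norm and with one bit per weight. For fixed $d$ this answers the two questions in Section 3.4 of \cite{VYS22}, which ask for a better depth with bounded weights and for a smaller total number of bits.
\end{remark}

\begin{proof}[Sketch of the proof of Theorem \ref{th3}]
In parts a) and b) the values of the gates are kept on stacks. Fetching one operand could take $S$ layers, so operands are moved in batches by sorting.

In part c) the difficulty is that each of the $L$ layers operates on numbers with about $L$ bits. These cannot simply be rounded, because later layers may amplify tiny differences. However, the activation pattern of $\ell$ consecutive layers depends only on the signs of integer linear forms with coefficients of $O(\ell)$ bits. We replace the current state by a vector of $O(\ell)$ bits which gives the same sign to \emph{all} such forms, and then divide and conquer. The complete proof is in the Appendix.
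\end{proof}

\section{A direct sum theorem for fully connected networks}\label{se4}
For an architecture $\bk$ let $w_\ell=(k_{\ell-1}+1)k_\ell$ be the number of entries of $C_\ell$, and set
\[
\Lambda=\Lambda(\bk)=\sum_{\ell=1}^{L+1}\sqrt{w_\ell}.
\]
Note that $\Lambda\ge\max\{e,L\}$ and $w_\ell\le\Lambda^2$. The construction in \cite{KL21} rests on the fact that two layers of width about $\sqrt M$ can look up an entry in a table of $M$ real numbers. We show that adding entries from $t$ tables costs about $t\sqrt M$, although the number of parameters only suggests $\sqrt{tM}$.

Let $A=\{1,\dots,M\}^t$. For $\alpha\in(1/4,3/4)^{t\times M}$ and $a\in A$ set
\[
h_a(\alpha)=\frac1t\sum_{j=1}^t\alpha_{j,a_j}.
\]

\begin{theorem}\label{th4}
Let $M\ge64$ and $2\le d\le2t-2$, and let $u_a\in\R^{d-1}$ $(a\in A)$ be arbitrary. There exist $\alpha\in(1/4,3/4)^{t\times M}$ and $\delta\in(0,1/4)$ with the following property. If $\bk$ is any architecture and some $f\in\F(\bk)$ satisfies
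\begin{equation}\label{sep}
f\bigl(u_a,h_a(\alpha)-\delta\bigr)<0<f\bigl(u_a,h_a(\alpha)+\delta\bigr)
\end{equation}
for at least half of all $a\in A$, then
\begin{equation}\label{lam}
\Lambda(\bk)\cdot\log\Lambda(\bk)\ge\frac{t\sqrt M}{300}.
\end{equation}
\end{theorem}

\begin{remark}
For $u_a=a$ this concerns the decision boundary of an additive model with $t$ covariates and $M$ levels each. In this case \eqref{lam} is sharp up to the logarithm, since $\bk=(tM+1,2)$ suffices. A sparse topology needs only $O(tM)$ weights. Counting products, as in the last step below, is a technique from algebraic complexity theory, see \cite{SS97,Raz10}.
\end{remark}

\begin{proof}
Suppose that for every $(\alpha,\delta)$ some network whose architecture violates \eqref{lam} satisfies \eqref{sep} for at least half of all $a$. Only finitely many architectures violate \eqref{lam}.

Write $f_\theta$ for the network with weight vector $\theta$. A \emph{pattern} is a tuple $\pi=(D_1,\dots,D_L)$ of diagonal matrices with entries $0$ or $1$. It is \emph{realized} by $\theta$ if at some input each $D_\ell$ marks exactly the positive entries of $C_\ell z_{\ell-1}$. Let $f^\pi_\theta$ be the function \eqref{net} with $\sigma$ replaced by $D_\ell$ in layer $\ell$. It is polynomial in $\theta$ and affine in $x=(u,y)$.

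In a \textit{first step of the proof} we choose the weights differentiably in $\alpha$. If \eqref{sep} holds for $a$, let $y_a$ be the largest zero of $f_\theta(u_a,\cdot)$ below $h_a(\alpha)+\delta$. Let $\pi_a$ be the pattern on a small interval to the right of $y_a$. Then
\begin{equation}\label{cross}
\pi_a\text{ is realized by }\theta,\qquad f^{\pi_a}_\theta(u_a,y_a)=0,\qquad\partial_yf^{\pi_a}_\theta>0,\qquad|y_a-h_a(\alpha)|\le\delta.
\end{equation}
So for every $(\alpha,\delta)$ there are $\bk$, $\theta$, a set $A'\subseteq A$ with $|A'|\ge M^t/2$, and $(\pi_a,y_a)_{a\in A'}$ satisfying \eqref{cross}. These conditions are semialgebraic. We use three standard facts (Chapters 3, 6 and 7 of \cite{vdD98}):
\begin{itemize}
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic map is $C^1$ on the cells of a suitable cylindrical decomposition of its domain.
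\item In a semialgebraic family of subsets of $\R$, the number of connected components is bounded.
\end{itemize}
Select the above data semialgebraically. Take a decomposition with $\delta$ as last coordinate, such that the discrete data are constant on cells, and consider the lowest cell over an open cell in the $\alpha$-space. This gives a compact box $\Omega$ with nonempty interior and $\delta_0>0$ such that, on a neighborhood of $\Omega\times(0,\delta_0)$, the data $\bk,A',\pi_a$ are constant and $\theta,y_a$ are $C^1$.

The function $y_a-h_a$ is bounded by $\delta$. On lines parallel to an $\alpha$-axis it has a bounded number of intervals of monotonicity, uniformly in the line and in $\delta$. Hence
\[
\int_\Omega\sum_{a\in A'}\sum_{j,i}\Bigl|\frac{\partial(y_a-h_a)}{\partial\alpha_{j,i}}\Bigr|\,d\alpha\longrightarrow0\qquad(\delta\to0).
\]
Consider the matrix
\[
G=\Bigl(\prod_{j=1}^t t\cdot\frac{\partial y_a}{\partial\alpha_{j,b_j}}\Bigr)_{a,b\in A'}.
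\]
With $h_a$ in place of $y_a$ it would be the identity matrix. We can therefore fix a point $(\alpha,\delta)$ at which $G$ is nonsingular.

In a \textit{second step of the proof} we describe the rows of $G$. Differentiating the equation in \eqref{cross} gives
\[
\frac{\partial y_a}{\partial\alpha_{j,i}}=\Bigl\langle g_a,\frac{\partial\theta}{\partial\alpha_{j,i}}\Bigr\rangle,\qquad g_a=-\frac{\nabla_\theta f^{\pi_a}_\theta(u_a,y_a)}{\partial_yf^{\pi_a}_\theta}.
\]
So $G_{ab}$ is the value at $g_a$ of a homogeneous polynomial of degree $t$ which depends only on $b$. As the rows of $G$ are linearly independent, we obtain:
\begin{equation}\label{span}
\begin{gathered}
\text{for each }A''\subseteq A'\text{ the vectors }(H(g_a))_{a\in A''},\\
\text{with }H\text{ a homogeneous polynomial of degree }t,\text{ span }\R^{A''}.
\end{gathered}
\end{equation}
By the chain rule, the block of $g_a$ belonging to $C_\ell$ has the form $p_{a,\ell}\,z_{a,\ell-1}^\top$ with $p_{a,\ell}\in\R^{k_\ell}$ and $z_{a,\ell-1}\in\R^{k_{\ell-1}+1}$. If $\pi_a=(D_{a,1},\dots,D_{a,L})$ and $\bar C_\ell$ is $C_\ell$ without its last column, then
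\begin{equation}\label{back}
z_{a,\ell}=(D_{a,\ell}C_\ell z_{a,\ell-1},1),\qquad p_{a,\ell}=D_{a,\ell}\bar C_{\ell+1}^\top p_{a,\ell+1}\qquad(1\le\ell\le L).
\end{equation}

In a \textit{third step of the proof} we deal with layers that are much wider than their predecessor. Call a hidden layer $\ell$ \emph{steep} if $k_\ell>M(k_{\ell-1}+1)$. By Sauer's lemma, $k_\ell$ affine functions on $\R^{k_{\ell-1}}$ have at most $(k_\ell+1)^{k_{\ell-1}}$ positivity patterns. For a steep layer $k_{\ell-1}\le\sqrt{w_\ell/M}$, so this number is at most $\exp(2\sqrt{w_\ell/M}\log\Lambda)$. All $\pi_a$ are realized by the same $\theta$. Hence there is $A''\subseteq A'$ with
\begin{equation}\label{large}
|A''|\ge\tfrac12M^t\exp\bigl(-2\Lambda\log\Lambda/\sqrt M\bigr)
\end{equation}
on which $D_{a,\ell}$ does not depend on $a$ for any steep $\ell$.

For $a\in A''$ the vectors $p_{a,\ell}$ and $z_{a,\ell-1}$ lie in fixed subspaces, whose dimensions $\mu_\ell$ and $\nu_\ell$ can be chosen as follows. We take $\nu_1=d+1$ and $\mu_{L+1}=1$. If $\ell$ is not steep, we take $\mu_\ell=k_\ell$ and $\nu_{\ell+1}=k_\ell+1$, so that $\mu_\ell+\nu_{\ell+1}\le3\sqrt{Mw_\ell}$. If $\ell$ is steep, \eqref{back} allows us to take
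\[
\mu_\ell=\min\{k_\ell,k_{\ell+1}\}\le\sqrt{w_{\ell+1}},\qquad\nu_{\ell+1}=k_{\ell-1}+1\le\sqrt{w_\ell}.
\]
Consequently
\begin{equation}\label{dims}
\mu_\ell\nu_\ell\le w_\ell\qquad\text{and}\qquad\sum_{\ell=1}^{L+1}(\mu_\ell+\nu_\ell)\le d+2+4\sqrt M\Lambda.
\end{equation}

In a \textit{last step of the proof} we count monomials. Choose coordinates in these subspaces. On $A''$, each $H(g_a)$ in \eqref{span} is a fixed linear combination of monomials which, for some $t_1+\dots+t_{L+1}=t$, have degree $t_\ell$ in $p_{a,\ell}$ and degree $t_\ell$ in $z_{a,\ell-1}$. By \eqref{span}, there are at least $|A''|$ such monomials.

Set $\zeta=8/M\le1/8$. Give each coordinate of $p_{a,\ell}$ the value $\xi_\ell$ and each coordinate of $z_{a,\ell-1}$ the value $\eta_\ell$. Here, if $\mu_\ell\ge\nu_\ell$,
\[
\eta_\ell=\min\bigl\{1/2,\sqrt{\zeta\mu_\ell/\nu_\ell}\bigr\},\qquad\xi_\ell=\zeta/\eta_\ell,
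\]
and otherwise the roles are exchanged. Then $\xi_\ell,\eta_\ell\le1/2$ and
\[
\xi_\ell\mu_\ell+\eta_\ell\nu_\ell\le2\sqrt{\zeta\mu_\ell\nu_\ell}+2\zeta(\mu_\ell+\nu_\ell).
\]
Each of our monomials takes the value $\zeta^t$. Comparing with the sum of all monomials, and using \eqref{dims} and $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$, we get
\begin{align*}
|A''|\,\zeta^t&\le\prod_\ell(1-\xi_\ell)^{-\mu_\ell}(1-\eta_\ell)^{-\nu_\ell}
\le\exp\Bigl(4\sqrt\zeta\Lambda+4\zeta\bigl(d+2+4\sqrt M\Lambda\bigr)\Bigr)\\
&\le\exp\bigl(140\Lambda/\sqrt M+t\bigr).
\end{align*}
Together with \eqref{large} and $t\ge2$ this yields
\[
142\,\Lambda\log\Lambda/\sqrt M\ge t\log8-t-\log2\ge t/2.
\]
So $\bk$ satisfies \eqref{lam}, a contradiction.
\end{proof}

The next lemma shows that an architecture with large $\Lambda$ can fit noise. It adapts the bit extraction argument of \cite{BHLM19} to layers of unequal widths.

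\begin{lemma}\label{le1}
Let $d\ge3$ and $k_1,\dots,k_L\ge11$. There is a set of at least $c_9\Lambda^2/(\log\Lambda)^2$ points in $[0,1]^d$ on which $\F(\bk)$ realizes every function with values in $\{-1,1\}$.
\end{lemma}

\begin{proof}
Affine changes of the input and the output can be absorbed in the weights. So we may use points in $\N^3\times\{0\}^{d-3}$ and values in $\{0,1\}$. On the integers,
\[
\chi_i(x)=\sigma(x-i+1)-2\sigma(x-i)+\sigma(x-i-1)
\]
is the indicator of $i$. For $L=1$ this gives $\lfloor k_1/3\rfloor$ points, which suffices since $\Lambda^2=O(k_1)$.

Let $L\ge2$ and $e_\ell=\lfloor k_\ell/11\rfloor$. Fix $\lambda\in\{2,\dots,L\}$ and set $J_\lambda=\max\{1,L-\lambda-1\}$. Choose disjoint sets $I_\ell\subset\N$ with $|I_\ell|=e_{\ell-1}$. We use the
\[
N_\lambda=J_\lambda\sum_{\ell=2}^\lambda e_{\ell-1}e_\ell
\]
points $(i,c,j)$ with $i\in I_\ell$ and $c\le e_\ell$ for some $2\le\ell\le\lambda$, and with $j\le J_\lambda$. Given bits $b(i,c,j)$, let $\omega_{i,c}=\sum_jb(i,c,j)4^{1-j}$.

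With $3e_{\ell-1}$ neurons in layer $\ell-1$, the numbers $v_c=\sum_{i\in I_\ell}\omega_{i,c}\chi_i(x^{(1)})\in[0,2]$ are available to layer $\ell$. For $v\in[0,2]$ and $y\in\Z$ we have $\sigma(v+2y)-\sigma(2y)=v\cdot1_{\{y\ge0\}}$. So $4e_\ell$ neurons in layer $\ell$ give $\sum_cv_c1_{\{x^{(2)}=c\}}$. Four more neurons per layer carry $x^{(1)},x^{(2)},x^{(3)}$ and the running sum of these results. This uses at most $7e_\ell+4\le k_\ell$ neurons in layer $\ell$, and yields $\omega_{x^{(1)},x^{(2)}}$ after layer $\lambda$.

If $J_\lambda=1$, this is the required bit and we carry it to the output. Otherwise layer $\lambda+j$ removes the $j$-th bit $b_j$ from this stack by \eqref{pop} and computes $\sigma(\pm(x^{(3)}-j))$. The following layer forms $\sigma(b_j-|x^{(3)}-j|)$, and these terms are summed. Seven neurons per layer suffice for this.

Finally let $N=\max_\lambda N_\lambda$. Split $\{2,\dots,L\}$ into the $O(\log\Lambda)$ nonempty blocks given by $2^i\le L-\ell+1<2^{i+1}$. Such a block has at most $2^i$ elements, and its largest element $\lambda$ satisfies $J_\lambda\ge2^{i-1}$. By the Cauchy--Schwarz inequality, the sum of $\sqrt{e_{\ell-1}e_\ell}$ over the block is at most $\sqrt{2N}$. Since $\Lambda=O(\sum_{\ell=2}^L\sqrt{e_{\ell-1}e_\ell})$, we get $\Lambda=O(\sqrt N\log\Lambda)$.
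\end{proof}

\section{Proof of Theorem \ref{th1}}\label{se5}
Set $D(f)=\|T_\beta f-m\|^2$ and $\rho_n=\E\|m_n-m\|^2$, and let
\[
R_n=\min\bigl\{D(f)+\kappa L/n:\ L\in\N,\ f\in\F_\W(L,r)\bigr\}.
\]
We first show, by the method of complexity regularization \cite{Bar91}, that
\begin{equation}\label{oracle}
\rho_n+\frac{2\kappa}{n}\,\E\hat L\le4R_n.
\end{equation}
Let $\vartheta=1/(4\tau^2+2\beta^2)$. For fixed $f$ put $\Delta=T_\beta f(X)-m(X)$ and
\[
Z=|T_\beta f(X)-Y|^2-|m(X)-Y|^2=\Delta^2-2\Delta\,(Y-m(X)).
\]
Let $\bar Z(f)$ be the corresponding sample mean. By \eqref{noise} and $\vartheta\Delta^2/2\le1$,
\[
\E\{e^{-\vartheta Z}\mid X\}\le e^{-\vartheta\Delta^2/2}\le1-\vartheta\Delta^2/4,\qquad\text{so}\qquad\E e^{-\vartheta Z}\le e^{-\vartheta D(f)/4}.
\]
A network in $\F_\W(L,r)$ has at most $(r+1)^2L$ weights. Summing over all $L$ and $f$ therefore gives
\[
\E\exp\Bigl(n\vartheta\bigl(D(\tilde m_n)/4-\bar Z(\tilde m_n)\bigr)-c_2\hat L\Bigr)\le\sum_{L\ge1}e^{-L}\le1.
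\]
By Jensen's inequality and $\kappa\ge2c_2/\vartheta$,
\[
\frac{\rho_n}4+\frac{\kappa}{2n}\E\hat L\le\E\Bigl\{\bar Z(\tilde m_n)+\frac{\kappa\hat L}n\Bigr\}.
\]
By \eqref{est} and $\E\bar Z(f)=D(f)$, the right-hand side is at most $R_n$. This proves \eqref{oracle}.

\medskip
\noindent a) Since $\rho_n\le4\beta^2$, we may assume $sL_g\log(nB)\le n$. Apply Theorem \ref{th3} b) with $q=\lceil\log_2n\rceil$. Then $N=O(sL_g\log(nB))=O(n)$, and the resulting network satisfies $D(f)\le2\|T_\beta g-m\|^2+2/n^2$. The assertion follows from \eqref{oracle}.

\medskip
\noindent b) In this part the constants may depend on $\gamma$ and on the distribution of $(X,Y)$.

Assume (ii). Take $\epsilon=n^{-1/(2+\gamma)}/3$, and apply Theorem \ref{th3} a) with $q=\lceil\log_2n\rceil$ to a circuit of size $S(\epsilon)$ as in Definition \ref{de1}. As the density is bounded, $D(f)\le\epsilon^2+O(1/n)$. The depth is at most $n^{\gamma/(2+\gamma)}$ up to a logarithmic factor. So \eqref{oracle} gives (i).

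Now assume (i), and set $a=2/(2+\gamma)<1$. We compare different sample sizes, as is done for maxisets in \cite{ALLR10}. For $Q\in\N$, the pair $(\hat L,\tilde m_n)$ is admissible in the definition of $R_{Qn}$. Hence \eqref{oracle} implies
\[
R_{Qn}\le\rho_n+\frac{\kappa}{Qn}\E\hat L\le\rho_n+\frac2QR_n.
\]
Choose $Q\ge3$ with $2Q^{a-1}\le1/2$ and put $v_j=Q^{aj}R_{Q^j}$. Then (i) gives $v_{j+1}\le O(j^c)+v_j/2$. So there is $c'$ with
\[
R_{Q^j}\le c'j^cQ^{-aj}\qquad(j\ge1).
\]
Given $\epsilon$, let $j$ be the smallest index for which this bound is at most $\epsilon^2/4$. Then $j=O(\log(1/\epsilon))$ and $Q^j=O((j^c\epsilon^{-2})^{1/a})$. The minimizer in $R_{Q^j}$ satisfies $\|T_\beta f-m\|\le\epsilon/2$ and
\[
L\le\frac{Q^j\epsilon^2}{4\kappa}=O\bigl(j^{c/a}\epsilon^{-\gamma}\bigr).
\]
Theorem \ref{th3} c) with $q=\lceil\log_2(2/\epsilon)\rceil$ yields (ii). \qed

\section{Proof of Theorem \ref{th2}}\label{se6}
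Let $t=M$ be the smallest power of two exceeding $c_{10}(n(\log n)^4)^{1/3}$, where $c_{10}$ is a large constant, and let $K=t\log_2t$. The topology $\mathcal S_n$ has $K+3$ hidden layers and consists of the following parts. All connections not listed are absent.
\begin{itemize}
\item A fully connected \emph{trunk} with five neurons in each of the layers $1,\dots,K+2$ is attached to the input.
\item For each $j\le t$, one neuron in layer $j\log_2t+1$ is connected to the preceding layer of the trunk. It starts a \emph{chain} with one neuron per layer, which ends in layer $K+1$. The later neurons of the chain have one incoming weight and no bias.
\item The end of each chain feeds its own $M$ neurons in layer $K+2$.
\item Two neurons in layer $K+3$ are connected to all of layer $K+2$ and to the output.
\end{itemize}

\noindent a) The main upper bound of \cite{BHLM19} states the following. Suppose that $U$ ReLU neurons are arranged in layers, with connections from any earlier layers, and let $W_i$ be the number of weights entering the layers $1,\dots,i$. Then the VC dimension is $O(\log U\cdot\sum_iW_i)$. The same bound holds for the class of subgraphs, by feeding an additional input to the output.

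A chain multiplies the nonnegative value of its first neuron by a constant. So it can be replaced by direct connections from that neuron to layer $K+2$. After this, each of the first $K+1$ layers has $O(1)$ weights, and the last two hidden layers and the output have $O(t^2)$ weights. Hence the subgraphs of $\mathcal S_n$ have VC dimension
\[
V=O\bigl((K^2+t^2)\log t\bigr)=O\bigl(t^2(\log t)^3\bigr).
\]
For $|Y|\le1$, Theorem 11.5 in \cite{GKKW02} bounds the expected error of the truncated least squares estimate by $O(V\log n/n)+2\inf_{f\in\mathcal S_n}\|f-m\|^2$. The infimum is zero, and the assertion follows from the choice of $t$.

\medskip
\noindent b) For $a\in A$ let $b_1,\dots,b_K$ list the binary digits of $a_1-1,\dots,a_t-1$, and set
\[
u_a=\Bigl(\frac12\sum_{i=1}^Kb_i4^{1-i},0,\dots,0\Bigr)\in[0,1]^{d-1}.
\]
Take $\alpha$ and $\delta$ from Theorem \ref{th4}. Let $X$ be uniform on the $2M^t$ points $(u_a,h_a(\alpha)\pm\delta)$, and let $Y=\pm1$ accordingly.

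This distribution belongs to $\mathcal Q_n$. Indeed, three neurons of the trunk remove one bit per layer by \eqref{pop}. The fourth assembles the current number $a_j-1$ from its digits, and the fifth carries $y=x^{(d)}$. The $j$-th chain carries $a_j$. Its $M$ successors compute $\sigma(a_j-i+1)$ for $i=1,\dots,M$, and these span all functions of $a_j\in\{1,\dots,M\}$. So $v=(y-h_a(\alpha))/\delta$ is a linear function of layer $K+2$, and the network can return $\sigma(v+1)-\sigma(v-1)-1=T_1v$.

If $\bk$ violates \eqref{lam}, then every $f\in\F(\bk)$ violates \eqref{sep} for more than half of all $a$. Then $f(X)\,Y\le0$ with probability at least $1/4$, so $\|T_1f-m\|^2\ge1/4$.

If $\bk$ satisfies \eqref{lam}, then $\Lambda^2/(\log\Lambda)^2\ge c_{11}t^3/(\log t)^4$. For $c_{10}$ large enough, Lemma \ref{le1} provides $9n$ points on which $\F(\bk)$ realizes all signs. Now let $X$ be uniform on these points, and let $Y$ be an independent random sign. Then $m=0\in\mathcal S_n$.

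Some $f\in\F(\bk)$ reproduces at each observed point the first response observed there. The point $X_i$ has occurred before with probability at most $(i-1)/(9n)$. So the expected number of repetitions is at most $n/18$, and
\[
\E\sum_{i=1}^n|\tilde m_n(X_i)-Y_i|^2\le\frac n9+1,
\]
where the term $1$ allows for approximate minimization. Each $i$ with $|\tilde m_n(X_i)|<1/2$ contributes more than $1/4$ to this sum. Hence the expected number of distinct points at which $|\tilde m_n|\ge1/2$ is at least
\[
n-\frac n{18}-4\Bigl(\frac n9+1\Bigr)=\frac n2-4.
\]
Thus $\E\|T_1\tilde m_n-m\|^2\ge(n/2-4)/(36n)\ge1/100$ for $n\ge30$. \qed

\appendix
\section{APPENDIX: PROOF OF THEOREM \ref{th3}}
Parts a) and b) are proved in the first three key steps, and part c) in the last two.

\subsection{Key step 1: Register programs}
A \emph{program} acts on real registers $v_1,\dots,v_\nu$, where $\nu\ge d+2$. Initially they contain $x^{(1)},\dots,x^{(d)},1/2,0,\dots,0$. The register containing $1/2$ is never changed. Each step is one of the assignments
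\[
v_i\leftarrow\sigma(v_i)\qquad\text{or}\qquad v_i\leftarrow av_j+a'v_{j'}\quad\bigl(j\ne j',\ a,a'\in\{0,\pm\tfrac12,\pm1,\pm2\}\bigr).
\]
The result is the final value of a designated register.

\begin{lemma}\label{le2}
If $r\ge32\nu$ is even, the result of a program with $T$ steps belongs to $\F_{\{-1/4,1/4\}}(T+2,r)$.
\end{lemma}

\begin{proof}
Call 16 neurons with identical incoming weights a \emph{unit}. By choosing the signs of 16 weights $\pm1/4$, a neuron in the next layer can give the value of a unit any coefficient in $\frac12\Z\cap[-4,4]$. Surplus neurons are arranged in identical pairs with opposite outgoing weights.

The first layer contains the units $\sigma(\pm y_0),\dots,\sigma(\pm y_{d+1})$, where
\[
y_0=\frac14\Bigl(1+\sum_{j=1}^dx^{(j)}\Bigr),\qquad y_j=y_0-\frac{x^{(j)}}2\quad(1\le j\le d),\qquad y_{d+1}=y_0-\frac12.
\]
All their weights are $\pm1/4$, and we have $x^{(j)}=2(y_0-y_j)$ and $1/2=y_0-y_{d+1}$.

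Layer $j+2$ contains the units $\sigma(\pm v_i)$ for the registers after $j$ steps. From the second layer on, every bias is $1/4$ and is cancelled by subtracting half of the available constant $1/2$. Since $v=\sigma(v)-\sigma(-v)$, each required argument is then a combination of the preceding units with coefficients in $\frac12\Z\cap[-5/2,5/2]$. The same holds for the output.
\end{proof}

All programs below use at most $3d$ registers plus an absolute constant. This determines $c_1$.

\subsection{Key step 2: Evaluating a circuit on stacks}
By \eqref{pop}, removing or adding the top entry of a stack takes $O(1)$ steps. The same holds for evaluating a gate, because negation is $1-b$ and conjunction is $\sigma(b+b'-1)$. The next lemma is an analogue of the evaluation of circuits on Turing machines in \cite{Pip77}.

\begin{lemma}\label{le3}
For every circuit of size $S\ge2$ there is a program with $O(S(\log S)^2)$ steps which transforms the stack of input bits into the stack of any prescribed list of distinct gates. It uses three stacks and an absolutely bounded number of further working registers.
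\end{lemma}

\begin{proof}
We first show that the top $N$ entries of the main stack can be replaced by any prescribed list of $N'$ copies of these entries, with repetitions and omissions allowed. This takes $O((N+N')\log(N+N'+1))$ steps and leaves the deeper entries unchanged. We call it a \emph{rearrangement}.

Move the $N$ entries to an auxiliary stack and back, writing each as often as it is required. Every copy now has a target position. Sort by the binary digits of these positions, beginning with the least significant one. In each pass, distribute the $N'$ entries to two auxiliary stacks according to the current digit, and then move the two stacks back one after the other. Each group is reversed twice, so the pass is stable. The target positions are known when the program is written, and so no tests are needed.

Now order the gates topologically. For an interval $I$ of gates, its \emph{operands} are the at most $2|I|$ nodes outside $I$ which feed a gate in $I$. We construct a program $E(I)$ which finds the values of the operands on top of the main stack and replaces them by the values of the gates in $I$.

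This is immediate for $|I|=1$. Otherwise split $I$ into consecutive halves $I_1,I_2$. Rearrange so that a copy of the operands of $I_1$ lies on top of the given list, and run $E(I_1)$. Then rearrange so that only the operands of $I_2$ remain on top of the values of $I_1$, and run $E(I_2)$. The number of steps satisfies
\[
T(N)\le T(\lceil N/2\rceil)+T(\lfloor N/2\rfloor)+O(N\log N),
\]
so $T(S)=O(S(\log S)^2)$. One rearrangement at the beginning and one at the end complete the program.
\end{proof}

\subsection{Key step 3: Reading the digits of the input}
Digits can be read off from iterates of the tent map \cite{Tel16,VYS22}. With bounded weights, amplifying each digit separately would take quadratically many layers. We amplify all digits at once.

\begin{lemma}\label{le4}
Let $P,q\in\N$ and $\eta=2^{-P-q}$. A program with $O(P+q)$ steps and an absolutely bounded number of working registers computes a stack of the first $P$ binary digits $b_1,\dots,b_P$ of $y\in[0,1)$, provided that $(y,y+\eta)$ contains no multiple of $2^{-P}$.
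\end{lemma}

\begin{proof}
Let $\psi(y)=2y-4\sigma(y-1/2)$. The iterate $\psi^i$ is affine on $[j2^{-i},(j+1)2^{-i}]\subseteq[0,1]$ with slope $(-1)^j2^i$. Hence for $i\le P$
\[
\tfrac12\bigl(2^i\eta-\psi^i(y+\eta)+\psi^i(y)\bigr)=b_i2^i\eta.
\]
Compute $\eta$ by repeated halving and set $z=0$. For $i=1,\dots,P$, update $\psi^i(y)$, $\psi^i(y+\eta)$ and $2^i\eta$, and set $z\leftarrow z/2+b_i2^i\eta$. At the end $z=2^{-q}\sum_ib_i4^{i-P}$. Doubling $q$ times gives the stack with entries $b_P,\dots,b_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3} a)]
Apply Lemma \ref{le4} to each coordinate and collect the digits on the main stack. This succeeds outside a set of measure at most $d\,2^{-q}$. Evaluate the circuit by Lemma \ref{le3}. Starting from $z=0$, set $z\leftarrow z/2+b_i$ for the output bits with $i=-P,\dots,P-1$, and then $z\leftarrow z/2-b_P$. Doubling $P$ times gives $\phi(x)$. Since $P\le S$, Lemma \ref{le2} implies the assertion.
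\end{proof}

\begin{proof}[Proof of Theorem \ref{th3} b)]
Neurons without a nonzero incoming weight vanish and can be deleted, which leaves at most $s$ neurons. Let $\tilde x\in[0,2]^d$ satisfy $\|\tilde x-x\|_\infty\le2^{1-P}$. Evaluate $g$ at $\tilde x$, rounding all weights and all values of neurons toward zero to multiples of $2^{-P}$.

Both the exact and the rounded values in layer $i$ are bounded by $2(sB)^i$. The maximal error $\epsilon_i$ in that layer satisfies
\[
\epsilon_i\le sB\,\epsilon_{i-1}+2^{-P}\bigl(2s(sB)^{i-1}+1\bigr),
\]
so $\epsilon_i\le2^{1-P}(i+1)(sB)^i$ by induction. For some $P=O(L_g\log(sB)+q)$ the result is therefore within $2^{-q}$ of $g(x)$, and all numbers have $O(P)$ bits. Multiplication of such numbers has circuits of size $O(P(\log P)^2)$ \cite{SS71}. So the whole evaluation is done by a circuit of size $O(N(\log N)^2)$.

To remove the exceptional set we take a median, as in \cite{LSYZ21,Sie23}. Choose $q_0$ minimal with $2^{q_0}\ge2d+1$, and set $\eta=2^{-P-q_0}$. For $i=0,\dots,2d$, reset the working registers and read $P$ digits of each number $x^{(j)}/2+i\eta$ by Lemma \ref{le4}. Let $\tilde x$ be twice the vector given by these digits. Evaluate the circuit as in part a), and store the result in a register of its own.

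For fixed $j$, the intervals $(x^{(j)}/2+i\eta,\,x^{(j)}/2+(i+1)\eta)$ are disjoint and lie in an open interval of length at most $2^{-P}$. So at most one of them contains a multiple of $2^{-P}$. Hence for every $x\in[0,1]^d$ at least $d+1$ of the $2d+1$ results are within $2^{-q}$ of $g(x)$, and so is their median. It is computed in $O(d^2)$ steps from $\max\{u,v\}=u+\sigma(v-u)$ and $\min\{u,v\}=v-\sigma(v-u)$. In total there are $O(N(\log N)^4)$ steps, and Lemma \ref{le2} applies.
\end{proof}

\subsection{Key step 4: Shortening a vector without changing signs}
We write $\tilde O(b)$ for $O(b(\log 2b)^c)$ with a constant $c$. We use the following classical results. On a multitape Turing machine, multiplication and division with remainder of $b$-bit integers take time $\tilde O(b)$, and so does the continued fraction expansion of their quotient \cite{SS71,Sch71}. A computation of time $T$ on inputs of a given length can be performed by a circuit of size $\tilde O(T)$ \cite{PF79}.

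The next lemma is the rounding procedure of Frank and Tardos \cite{FT87}. In fixed dimension we can replace lattice reduction by continued fractions, which makes the cost nearly linear.

\begin{lemma}\label{le5}
Fix $N\in\N$. For all $b,\ell\in\N$ there is a circuit of size $\tilde O(b+\ell)$ which maps every $z\in\Z^N$ with $\|z\|_\infty\le2^b$ to a vector $z'\in\Z^N$ with entries of $O(\ell)$ bits, such that
\[
\operatorname{sign}\langle h,z'\rangle=\operatorname{sign}\langle h,z\rangle\qquad\text{for all }h\in\Z^N\text{ with }\|h\|_1\le2^\ell.
\]
Here $\operatorname{sign}0=0$, and the constants depend only on $N$.
\end{lemma}

\begin{proof}
Set $R=2^{\ell+1}$ and $R_j=R^{2^{N-j}}$, so that $R_{j+1}\cdots R_N=R_j/R$. Let $z\ne0$ and $u=z/\|z\|_\infty$. For $j=1,\dots,N$, let $q_j$ be the denominator of the last convergent of $q_1\cdots q_{j-1}u^{(j)}$ whose denominator is at most $R_j$. Then $q_1\cdots q_ju^{(j)}$ is within $1/R_j$ of an integer.

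Put $q=q_1\cdots q_N\le R^{2^N}$. It follows that the integer vector $v$ nearest to $qu$ satisfies $\|qu-v\|_\infty\le1/R$ and $\|v\|_\infty\le q$. Define
\[
\bar z=qz-\|z\|_\infty v\in\Z^N.
\]
Then $\|\bar z\|_\infty\le\|z\|_\infty/R$. Moreover $\bar z$ vanishes in every coordinate where $z$ is zero or has maximal absolute value, so its support is strictly smaller than that of $z$. For $\|h\|_1\le2^\ell$ we have
\[
q\langle h,z\rangle=\|z\|_\infty\langle h,v\rangle+\langle h,\bar z\rangle,\qquad|\langle h,\bar z\rangle|\le\|z\|_\infty/2.
\]
So $\langle h,z\rangle$ has the sign of the integer $\langle h,v\rangle$ if this is nonzero, and the sign of $\langle h,\bar z\rangle$ otherwise.

Repeat the construction with $\bar z$. This gives $v_1,\dots,v_N$, where we take $v_i=0$ once the remainder has vanished. The sign of $\langle h,z\rangle$ is that of the first nonzero $\langle h,v_i\rangle$, and is zero if there is none. With $\Gamma=R^{2^N+1}$ we have $|\langle h,v_i\rangle|\le\Gamma-1$. Hence $z'=\sum_i\Gamma^{N-i}v_i$ has the required properties.

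The procedure consists of a bounded number of arithmetic operations and searches for convergents, on integers of $O(b+\ell)$ bits. The partial quotients of such a fraction have $O(b+\ell)$ bits in total. Any given convergent is thus obtained in time $\tilde O(b+\ell)$, by multiplying the associated $2\times2$ matrices along a balanced tree. The required convergent is found by bisection on its index. The results quoted above give the size of the circuit.
\end{proof}

\subsection{Key step 5: Evaluating a network by divide and conquer}
\begin{proof}[Proof of Theorem \ref{th3} c)]
Let $Q$ be a common denominator of $\W$, and let $\tilde x$ be $x$ truncated to $P$ digits. Let $z_\ell$ be the vectors in \eqref{net} at $\tilde x$, where $z_0$ is padded with zeros to length $N=r+1$. The vectors $y_\ell=2^PQ^\ell z_\ell$ are integral and satisfy
\[
y_\ell=\sigma(A_\ell y_{\ell-1}),\qquad f(\tilde x)=\frac{QC_{L+1}y_L}{2^PQ^{L+1}},
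\]
with integer matrices $A_\ell$ from a fixed finite set. Let $\omega\in\N$ be a constant such that all absolute row sums of these matrices and of $QC_{L+1}$ are at most $2^\omega$.

For an interval $I=\{i+1,\dots,i+\ell\}$ of layers and $y\in\Z^N$, let
\[
M_I(y)=D_{i+\ell}A_{i+\ell}\cdots D_{i+1}A_{i+1},
\]
where the diagonal matrices $D_j$ mark the positive arguments of $\sigma$ when these layers are applied to $y$. The layers map $y$ to $M_I(y)\,y$.

Given the earlier matrices $D_j$, each argument of $\sigma$ is of the form $\langle h,y\rangle$ with $h\in\Z^N$ and $\|h\|_1\le2^{\omega\ell}$. By induction over the layers,
\begin{equation}\label{same}
M_I(y)=M_I(y'),
\end{equation}
where $y'$ is obtained from $y$ by Lemma \ref{le5} with $\omega\ell$ in place of $\ell$. We say that $y$ has been \emph{shortened for $I$}. The entries of $y'$ have at most $c_{12}\ell$ bits, however long those of $y$ are.

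We now build a circuit which computes $M_I(y)$ for all $y$ with entries of at most $c_{12}\ell$ bits. For $\ell=1$ constant size suffices. Otherwise split $I$ into consecutive halves $I_1,I_2$ and proceed as follows.
\begin{enumerate}
\item Shorten $y$ for $I_1$, and compute $M_1=M_{I_1}(y)$ recursively by \eqref{same}.
\item Compute $M_1y$ exactly, using the vector $y$ before shortening.
\item Shorten $M_1y$ for $I_2$, and compute $M_2=M_{I_2}(M_1y)$ recursively.
\item Return $M_2M_1$.
\end{enumerate}
All numbers have $O(\ell)$ bits. So the size $U(\ell)$ satisfies
\[
U(\ell)\le U(\lceil\ell/2\rceil)+U(\lfloor\ell/2\rfloor)+\tilde O(\ell),
\]
which gives $U(L)=\tilde O(L)$. After shortening $y_0$ for $\{1,\dots,L\}$, we obtain $M_{\{1,\dots,L\}}(y_0)$ and hence $y_L$ exactly, with $\tilde O(L+P)$ gates.

On the cube, $|f|$ and the Lipschitz constant of $f$ for the maximum norm are at most $2^{\omega(L+1)}$. Choose $P=\omega(L+1)+q+2$. Then $|f(x)-f(\tilde x)|\le2^{-q-2}$, and one division gives $f(\tilde x)$ up to $2^{-P}$ in the format of Definition \ref{de1}. For $T_\beta f$ we also truncate at $\beta$ rounded to $P$ binary places. This costs $O(P)$ gates and an additional error of at most $2^{-P}$.
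\end{proof}

\end{document}
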